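# Only Pay for the Noise of the Best Arm: Thompson Sampling with User- and Item-Dependent Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-adaptive regret bounds usually charge for the noise of all arms, or of all pulled arms. We bound the Bayes regret of Thompson sampling, under an arbitrary prior, by the total reward variance $V^*$ of the *optimal* arm. In a $K$-armed bandit the regret is $\tilde O(\sqrt{KV^*}+K)$, even if the variances are unknown, change with the user, and are unbounded on suboptimal arms. In contextual bandits a new term appears. With $d$ features, $n$ rounds, bounded variances, and a prior on polynomially many mean reward functions, the regret is
$$\tilde O\big(\sqrt{dV^*}+\sqrt d\,(Kn)^{1/4}+d\big),$$
and we prove a matching lower bound. So a noiseless best arm reduces the regret from $\sqrt n$ to $n^{1/4}$, and no further. The new term disappears when the variances are known or structured, and becomes $\sqrt{Kn}$ when they are unbounded. Our upper bounds extend to general function classes, with no penalty for the complexity of the noise. We also show that no prior-free algorithm has such guarantees.

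## 1 Introduction

In a *contextual bandit*, an agent meets $n$ users one after another. It offers each user one *arm*, such as an item to recommend, and sees a noisy *reward* for that arm only. The agent has to learn the mean rewards while collecting them, and noise sets the speed of this learning.

Since the noise level differs between arms and is rarely known, a good algorithm should adapt to it. Saha and Kveton (2023) gave a Bayesian treatment of this problem. For $K$ Gaussian arms with independent Gaussian-Gamma priors, they proved that Thompson sampling (TS) has Bayes regret of order $\sqrt{n\sum_i\mathbb E\sigma_i^2}$, up to logarithms and prior-dependent factors. They left open the extensions to infinitely many arms and to variances that depend on both the user and the item. Their leading term charges for the noise of every arm. For bounded rewards, a prior-free algorithm attains the same term (Audibert et al., 2009).

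Their motivating example suggests that a prior can do more. In movie recommendation, a classic has both high ratings and little disagreement among viewers. Suppose that the agent believes that the best movie for each user is of this kind. Then erratic ratings are themselves evidence that a movie is not the best, and the agent can drop it without estimating its mean. This raises three questions.

> *Can a Bayesian agent pay only for the noise of the best arm? Can it do so when the variances depend arbitrarily on users and items? If the noise of the other arms has a price, what is it?*

**Contributions:** **(1)** As a warm-up, we study bandits with finitely or countably many arms. The regret of TS depends on an arm's noise only through the instances in which that arm is optimal (Theorem 1). The bound is nearly tight arm by arm, and cannot be attained without the prior (Proposition 2). **(2)** In contextual bandits with any number of arms, TS pays only for the optimal arm when the variances are known or belong to a simple class (Theorem 3). **(3)** Our main result treats unknown variances with no structure. If all variances are at most $B^2$, the noise of suboptimal arms costs TS at most $\min\{B\sqrt d\,(Kn)^{1/4},\sqrt{Kn}\}$, up to logarithms of the horizon and of the number of mean reward functions (Theorem 4). **(4)** Every algorithm must pay this price, even in a linear bandit whose optimal arm is noiseless (Theorem 5).

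## 2 Related Work

Most variance-dependent bounds for contextual bandits involve the total variance $\Lambda$ of the pulled arms. Zhao et al. (2023) obtained $\tilde O(d\sqrt\Lambda+d)$ regret in linear bandits. For $N$ mean reward functions with eluder dimension $D$ and unknown variances, Jia et al. (2024) and Pacchiano (2025) obtained a leading term $\tilde O(D\sqrt{\Lambda\log N})$. Wang et al. (2024) reduced $D$ to $\sqrt D$, with complexity measured on a class of full reward distributions. Lower bounds were given by Jia et al. (2024) and He and Gu (2025). More recent works study fixed action sets (Zhao et al., 2026), parameter noise (Ezer et al., 2026), a choice among noisy sources (Bhat et al., 2026), and TS in generalized linear models (Perneczky et al., 2026).

Two works on the best arm are closest to ours. Wei and Luo (2018) gave a $K$-armed algorithm for bounded losses whose regret depends on the variation of the best arm only, once its learning rate is tuned to that variation. Theorem 1 is a counterpart for TS that allows countably many arms and unbounded noise. Bubeck and Sellke (2020) bounded the Bayes regret of TS by the *loss* of the best arm. Such small-loss bounds also exist in contextual bandits (Allen-Zhu et al., 2018; Foster and Krishnamurthy, 2021). There the variance of an arm is at most its loss, so nearly optimal arms are automatically quiet. We assume no such relation, and this changes the rate. To our knowledge, neither an optimal-arm bound for unstructured contextual noise nor the rate $(Kn)^{1/4}$ was known. Other refinements of Bayesian guarantees concern gaps (Atsidakou et al., 2023) or the number of mistakes (Sellke and Valiant, 2026).

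We borrow several tools. Posterior matching, the eluder counting argument, and the entropy bound are due to Russo and Van Roy (2013, 2014, 2016). Neu et al. (2022) extended the last of these to contexts. Comparing means through the variance and the Hellinger distance follows Wang et al. (2024), and we add a clipped version involving three distributions. Power and logarithmic potentials of the posterior appear in Lattimore and Szepesvári (2019) and Bubeck and Sellke (2020). Our main lower bound embeds an apple-tasting problem (Helmbold et al., 2000) into a linear bandit.

## 3 Problem Setup

**Notation.** We write $[n]=\{1,\dots,n\}$ and assume $n\ge3$. The letters $C$ and $c$ denote positive universal constants that may change between lines. The notation $\tilde O$ hides logarithmic factors, and $\mathrm{clip}_L$ is the projection onto $[-L,L]$. All spaces are standard Borel and all maps are measurable.

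**Setting.** An *instance* $\theta$ is drawn from a known prior $P_0$. It determines a mean reward $f_\theta(x,a)\in[0,1]$ for each user $x$ and arm $a\in\mathcal A$. It also determines how users and noise are generated. The prior can couple these components in any way.

**Feedback model.** In round $t$, the agent sees a user $x_t$, whose distribution may depend on $\theta$ and past interactions. The *history* is $H_t=(x_1,A_1,Y_1,\dots,x_{t-1},A_{t-1},Y_{t-1},x_t)$. The agent pulls arm $A_t$ and observes
$$Y_t=f_\theta(z_t)+\xi_t,\qquad z_t=(x_t,A_t).$$
When $A_t=a$, the law of $\xi_t$ is a function of $(\theta,H_t,a)$. Its second moment is denoted by $\sigma_{t,a}^2\in[0,\infty]$ and need not be revealed.

**Noise.** We assume throughout that each of these laws satisfies
$$\mathbb E\,\mathrm{clip}_L(\xi_t)=0\quad\text{for all }L\ge1.\tag{1}$$
This covers all rewards in $[0,1]$ and all symmetric noise, including Gaussian noise of any variance. Some condition is needed, because otherwise a bad arm could imitate the best one and hide its lower mean in an extremely rare loss.

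**Regret.** Let $A_t^*$ maximize $f_\theta(x_t,\cdot)$. We assume that a maximizer exists and break ties by a fixed rule. The Bayes regret, the optimal-arm variance, and the pulled-arm variance are
$$R_n=\mathbb E\sum_{t=1}^n\big(f_\theta(x_t,A_t^*)-f_\theta(z_t)\big),\qquad V^*=\mathbb E\sum_{t=1}^n\sigma^2_{t,A_t^*},\qquad V^{\rm pull}=\mathbb E\sum_{t=1}^n\sigma^2_{t,A_t}.$$

**Complexity of the means.** Let $\mathcal F$ be a class of $[0,1]$-valued functions that contains every $f_\theta$. Fix $\varepsilon\in[0,1/n]$, and let $f_1,\dots,f_N\in\mathcal F$ be an $\varepsilon$-net in the supremum norm.

The *eluder dimension* of $\mathcal F$ is the largest length of a sequence $z_1,z_2,\dots$ with the following property. For some $\eta\ge1/n$ and every index $r$, there are $f,f'\in\mathcal F$ such that
$$\sum_{s<r}(f(z_s)-f'(z_s))^2\le\eta^2<(f(z_r)-f'(z_r))^2.$$
Let $D\ge1$ bound this dimension, and put
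$$\Gamma=D\log(Nn^2)\log n.$$
For linear functions in $d$ dimensions with bounded features and parameters, $D=O(d\log n)$ (Russo and Van Roy, 2013). None of $D$, $N$, and $\Gamma$ depends on the noise.

## 4 Multi-Armed Bandit with Unknown Variances

We first let $\mathcal A$ be finite or countable and let $f_\theta(x,i)=\mu_i$. The optimal arm $A^*$ is then the same for all users, although the variances can differ between them.

### 4.1 Thompson Sampling

All of our Bayes regret upper bounds are for the unmodified algorithm of Thompson (1933).

> **Algorithm 1: Thompson sampling.** Input: prior $P_0$. For $t=1,\dots,n$:
> 1. Observe $x_t$.
> 2. Sample $\theta_t$ from the posterior of $\theta$ given $H_t$.
> 3. Pull the arm $A_t$ that is optimal for $x_t$ under $\theta_t$, and observe $Y_t$.

Given $H_t$, the instances $\theta$ and $\theta_t$ are independent and identically distributed. We call this *posterior matching*. It implies
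$$R_n=\mathbb E\sum_{t=1}^n\big(f_{\theta_t}(z_t)-f_\theta(z_t)\big).\tag{2}$$

### 4.2 Regret Analysis

For each arm $i$, define
$$p_i=\mathbb P(A^*=i),\qquad V_i=\mathbb E\Big[\mathbf 1\{A^*=i\}\sum_{t=1}^n\sigma_{t,i}^2\Big],\qquad \ell_i=\log(2+np_i).$$

**Theorem 1 (Optimal-arm bound for multi-armed bandits).** *For every prior, TS satisfies*
$$R_n\le C\sum_{i\in\mathcal A}\min\big\{np_i,\ \ell_i\sqrt{V_i}+\ell_i^2\big\}.$$
*With $K$ arms, this gives $R_n\le C\big(\sqrt{KV^*}\log n+K\log^2n\big)$.*

The proof is in Appendix A.

**Dependence on the prior.** The noise of arm $i$ counts only when that arm is optimal. In all other instances its variance can be infinite.

If the variances are constant in time, the Cauchy-Schwarz inequality gives
$$\sum_i\sqrt{V_i}\le\sqrt{n\sum_i\mathbb E[\sigma_i^2\mid A^*=i]}.$$
When the variances are independent of $A^*$, the right side is the leading term of Saha and Kveton (2023). It can be larger than theirs when the best arm tends to be noisy. When the best arm is noiseless, our bound is only $O(K\log^2n)$. Appendix A also treats unbounded means, which covers their Gaussian-Gamma prior.

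**Regret optimality.** The terms $\sqrt{V_i}$ are necessary, and so is the prior.

**Proposition 2 (Lower bounds for multi-armed bandits).**

*(a) Fix positive probabilities $(p_i)$ with $p_1\ge1/2$, and numbers $V_1=0$ and $V_i\in(0,\infty)$ for $i\ge2$. There is a prior on Gaussian bandits with these values under which every algorithm has*
$$R_n\ge\frac18\sum_i\min\{np_i,\sqrt{V_i}\}.$$

*(b) Let $K\ge2$ and $1\le\gamma\le\sqrt{n/K}/16$. Suppose that an algorithm has regret at most $\gamma\sqrt{(K-1)n}$ in every $K$-armed Gaussian bandit with means in $[0,1]$ and variances at most $1$. Then it has regret at least $\sqrt{(K-1)n}/(256\gamma)$ in one such bandit whose optimal arm is noiseless.*

Part (b) is a trade-off of the type studied by Lattimore (2015). It shows that no single prior-free algorithm satisfies the bound of Theorem 1 under all priors.

## 5 Contextual Bandit with Known or Structured Variances

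Now the means depend on the user, and the set of arms is arbitrary.

**Theorem 3 (Bounds for any number of arms).** *For every prior, TS satisfies the following.*

*(a) With no assumption on the variances, $R_n\le C\big(\sqrt{\Gamma V^{\rm pull}}+\Gamma\big)$.*

*(b) If the variances are known, meaning that $\sigma_{t,a}$ is a function of $(H_t,a)$, then $R_n\le C\big(\sqrt{\Gamma V^*}+\Gamma\big)$.*

*(c) Suppose that the rewards are in $[0,1]$ and $\sigma^2_{t,a}=g_\theta(x_t,a)$. Let the unknown function $g_\theta$ belong to a $[0,1]$-valued class with eluder dimension at most $D'\ge1$ and a $1/n$-net of size $N'$. Then*
$$R_n\le C\big(\sqrt{\Gamma(V^*+\Gamma')}+\Gamma\big),\qquad\Gamma'=D'\log(NN'n^2)\log n.$$

The proof is in Appendix B.

**Existing frequentist bounds.** Part (a) grows as $\sqrt D$ and has no complexity term for the reward distributions. In linear bandits its leading term is $\tilde O(d\sqrt{V^{\rm pull}})$, as in Zhao et al. (2023). Parts (b) and (c) replace the pulled arm by the optimal arm. Part (c) applies, for example, to variances that are an unknown quadratic form in the features.

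## 6 Contextual Bandit with Unknown Variances

We now remove all structure from the variances. Each user-item pair has its own hidden variance, which can be correlated with the means and may never be encountered again. There are $K$ arms in each round.

### 6.1 Regret Analysis

A net cannot resolve near ties. Therefore, let $\sigma^2_{t,*}$ be the largest $\sigma^2_{t,a}$ among arms whose mean is within $4\varepsilon$ of the best, and let
$$V^*_\varepsilon=\mathbb E\sum_{t=1}^n\sigma^2_{t,*}.$$
For a finite class we take $\varepsilon=0$, so that only optimal arms count. For a linear class, the choice $\varepsilon=n^{-10}$ still gives $\log N=O(d\log n)$.

**Theorem 4 (Optimal-arm bound for unknown variances).** *Let $\sigma_{t,a}\le B$ for all $t$ and $a$, where $B\in[1,\infty]$. For every prior, TS satisfies*
$$R_n\le C\Big(\sqrt{\Gamma V_\varepsilon^*}+\min\Big\{B\sqrt\Gamma\,(Kn\log N)^{1/4},\ \sqrt{Kn\log N}\Big\}+\Gamma\Big).$$

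**Proof idea.** TS expects the pulled arm to have the noise of an optimal arm, because that arm is optimal in the sampled instance. We measure the error in this expectation by a squared Hellinger distance, and show that these errors sum to $O(\sqrt{Kn\log N})$. In a round with a small error, the reward is as informative as if its variance were the sampled variance plus that error. In the remaining rounds, we pay for variance $B^2$ or for one unit of regret, whichever is cheaper overall. Regret grows as the square root of total variance, which produces the fourth root. The full proof is in Appendix B.

**Dependence on the parameters.** Consider a linear bandit with $B=1$. If the prior is supported on polynomially many mean reward functions, then
$$R_n=\tilde O\big(\sqrt{dV_0^*}+\sqrt d\,(Kn)^{1/4}+d\big).$$
For an arbitrary prior on a bounded set of linear parameters,
$$R_n=\tilde O\big(d\sqrt{V_\varepsilon^*}+d^{5/4}(Kn)^{1/4}+d^2\big).$$
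In both cases the prior on the noise can have any complexity.

### 6.2 Regret Optimality

**Theorem 5 (Matching lower bound).** *Let $2\le K\le n$, $\ 30\log n\le d\le\sqrt n$, $\ 1\le B<\infty$, and $0\le V\le n/d$. There is a prior on at most $n$ linear contextual bandits in dimension $d$ with the following properties.*

- *Features and parameters have norm at most $2$, and the sequence of users is fixed and known.*
- *The noise is Gaussian, $0\le\sigma_{t,a}\le B$, and $V_0^*\le V$.*
- *Every algorithm has*
$$R_n\ge c\Big(\sqrt{dV}+\min\big\{B\sqrt d\,(Kn)^{1/4},\ \sqrt{Kn}\big\}\Big).$$

*For $V=0$ and $B=1$, the same holds with rewards in $[0,1]$ in place of Gaussian noise.*

For such priors $\Gamma=\tilde O(d)$, and $d$ is at most the displayed minimum. So Theorems 4 and 5 match in $V$, $B$, $d$, $K$, and $n$ throughout this range, up to logarithmic factors. Taking $K=n$ shows that a noiseless best arm does not improve on $\sqrt n$ when the arms are this numerous. Hence an assumption such as those in Theorem 3(b) and (c) is needed for infinitely many arms.

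**Why the fourth root.** Hide one noiseless classic among $M$ noisy movies, with gaps of order $\Delta$, and offer about $K$ movies to each user. The agent has three options. Ignoring the classic costs $\Delta Kn/M$. Trying movies until it appears costs $\Delta M$. Locating it by regression costs $dB^2/\Delta$. The three costs agree at $M=\sqrt{Kn}$ and $\Delta=B\sqrt{d/M}$.

**A frequentist consequence.** Because Theorem 4 holds for all priors, a single number can replace the prior.

**Corollary 6.** *Suppose that there are finitely many possible users and reward values, and that the rewards are in $[0,1]$. For every $V$, some randomized algorithm satisfies the bound of Theorem 4, with $B=1$ and $V$ in place of $V_\varepsilon^*$, on every instance with $f_\theta\in\mathcal F$ and $\sum_t\sigma^2_{t,*}\le V$ along all histories.*

*Proof.* There are finitely many deterministic policies. By the minimax theorem, the minimax regret equals the supremum of the optimal Bayes regret over finitely supported priors on these instances. Theorem 4 bounds this supremum. ∎

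## 7 Conclusions

We determined how much the noise of suboptimal arms costs a Bayesian agent. The cost is polylogarithmic in the horizon in multi-armed bandits, and in contextual bandits with known or structured variances. With unstructured variances, it grows as $(Kn)^{1/4}$ if they are bounded and as $\sqrt{Kn}$ if they are not. Thompson sampling attains all of these rates without modification.

Some questions remain. Our contextual bounds match in the dimension only when $\log N$ is polylogarithmic, so the right power of $d$ for continuous linear priors is open. The analysis assumes exact sampling from a correctly specified posterior. Finally, Corollary 6 does not provide an efficient algorithm.

# Supplementary Material

Let $h(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\in[0,2]$. Since $\sqrt h$ is a metric, $h(P,P')\le2h(P,Q)+2h(P',Q)$.

Let $Q_{t,a}$ be the reward distribution of arm $a$ in round $t$, averaged over the posterior of $\theta$ given $H_t$. For a set of instances $E$, let $P^E_{t,a}$ be the same average over the posterior conditioned on $E$. If $E$ has zero posterior probability, set $P^E_{t,a}=Q_{t,a}$.

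A distribution $P$ is *$\delta$-centered at $\mu\in[0,1]$* if $|\mathbb E_P\,\mathrm{clip}_L(Y-\mu)|\le\delta$ for all $L\ge1$. Suppose that $E$ has positive posterior probability and that $|f_\theta(x_t,a)-\mu|\le\delta$ on $E$. Then
$$P^E_{t,a}\text{ is }\delta\text{-centered at }\mu,\qquad\int(y-\mu)^2\,dP^E_{t,a}\le\mathbb E[\sigma^2_{t,a}\mid H_t,E]+\delta^2.\tag{3}$$
The first claim follows from (1), because clipping is $1$-Lipschitz. The second holds because square-integrable noise satisfying (1) has mean zero.

Lemmas 8, 9, and 10 are proved in Appendix C.

## A Proofs for Section 4

### A.1 Proof of Theorem 1

Let $\tilde\mu_{t,i}$ be the mean of arm $i$ under $\theta_t$. By (2), $R_n=\sum_iR_{n,i}$, where
$$R_{n,i}=\mathbb E\sum_t\mathbf 1\{A_t=i\}(\tilde\mu_{t,i}-\mu_i).$$
Posterior matching gives $\mathbb P(A_t=i)=p_i$, so $|R_{n,i}|\le np_i$. It remains to prove $R_{n,i}\le C(\ell_i\sqrt{V_i}+\ell_i^2)$ when $np_i\ge1$ and $V_i<\infty$.

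Let $m=\lceil np_i\rceil$ and $J=\max\{1,\lceil m\mu_i\rceil\}$, so that $|\mu_i-J/m|\le1/m$. Let $J_t$ be the same function of $\theta_t$. For $j\in[m]$, define
$$E_j=\{A^*=i,\ J=j\},\qquad q_{t,j}=\mathbb P(E_j\mid H_t),\qquad q_t=\sum_jq_{t,j},$$
$$k_t(j)=h(P_{t,i}^{E_j},Q_{t,i}),\qquad s_t^2(j)=\int(y-j/m)^2\,dP^{E_j}_{t,i}.$$
By posterior matching, $\mathbb P(A_t=i,J_t=j\mid H_t)=q_{t,j}$.

**Step 1: one round.** Put $u_t=k_t(J_t)+h(P^J_{t,i},Q_{t,i})$, where $P^j_{t,i}$ conditions on $\{J=j\}$ only. On $\{A_t=i\}$, apply Lemma 8 with $P=\tilde P=P^{E_{J_t}}_{t,i}$, $P'=P^J_{t,i}$, and $\delta=1/m$. Since $h(P,P')\le2u_t$, we obtain
$$\tilde\mu_{t,i}-\mu_i\le\frac5m+20\,s_t(J_t)\sqrt{u_t}+28\,u_t.\tag{4}$$
Moreover, (3) gives
$$\mathbb E\sum_t\mathbf 1\{A_t=i\}s_t^2(J_t)=\mathbb E\sum_{t,j}q_{t,j}s_t^2(j)\le V_i+\frac{np_i}{m^2}\le V_i+1.\tag{5}$$

**Step 2: a potential.** Let $\alpha=1-1/(2+\log m)$ and $Z_t=n^{-\alpha}+\sum_jq_{t,j}^\alpha$. Arm $i$ is pulled with conditional probability $q_t$. So Lemma 9(b) and $\log x\le x-1$ give
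$$\mathbb E[\log Z_{t+1}\mid H_t]\le\log Z_t-\frac{(1-\alpha)q_t}{Z_t}\sum_jq_{t,j}^\alpha k_t(j).$$
Suppose that $q_t\ge1/n$. By concavity, $Z_t\le(1+m^{1-\alpha})q_t^\alpha\le4q_t^\alpha$. Also $q_tq_{t,j}^\alpha\ge q_t^\alpha q_{t,j}$. Hence the subtracted term is at least $\frac{1-\alpha}4\sum_jq_{t,j}k_t(j)$. If $q_t<1/n$, the subtracted term is nonnegative and $\sum_jq_{t,j}k_t(j)\le2/n$.

Next, $Z_{n+1}\ge n^{-\alpha}$ and $\mathbb EZ_1\le n^{-\alpha}+m^{1-\alpha}p_i^\alpha\le n^{-\alpha}(1+m)$. Telescoping yields
$$\mathbb E\sum_{t,j}q_{t,j}k_t(j)\le2+4(2+\log m)\log(1+m).$$
By Lemma 9(a), the second part of $u_t$ has expected sum at most $\log m$ over the pulls of arm $i$. Therefore,
$$\mathbb E\sum_t\mathbf 1\{A_t=i\}u_t\le C\ell_i^2.\tag{6}$$

**Step 3: summation.** Sum (4) over the pulls of arm $i$. The Cauchy-Schwarz inequality, (5), and (6) give
$$R_{n,i}\le5+C\ell_i\sqrt{V_i+1}+C\ell_i^2,$$
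as required. The bound for $K$ arms follows from $\sum_iV_i=V^*$. ∎

**Unbounded means.** Consider $K$ arms with symmetric noise and real means, and fix $\rho>0$. Rescale $[-\rho,\rho]$ to $[0,1]$, and give $J$ one extra value for $|\mu_i|>\rho$. Step 2 changes only in its constants. Step 1 applies whenever $\|\mu\|_\infty$ and $\|\tilde\mu_t\|_\infty$ are both at most $\rho$. In any other round, the summand in (2) is at most twice the larger norm. Thus
$$R_n\le C\sum_i\big(\ell_i\sqrt{V_i}+\rho\ell_i^2\big)+4n\,\mathbb E\big[\|\mu\|_\infty\mathbf 1\{\|\mu\|_\infty>\rho\}\big].$$
Under a Gaussian-Gamma prior with all shape parameters above $1$, the means have a finite moment of some order $r>2$. With $\rho=n^{1/r}$, both terms involving $\rho$ are $o(\sqrt n)$.

### A.2 Proof of Proposition 2

**(a)** Arm $1$ always pays $1/2$. Arm $i\ge2$ has Gaussian noise with variance $\sigma_i^2=V_i/(np_i)$. Let $\Delta_i=\frac12\min\{1,\sqrt{V_i}/(np_i)\}$. In instance $k$, which has probability $p_k$, the mean of arm $i\ge2$ is $1/2+\Delta_i$ if $i=k$ and $1/2-\Delta_i$ otherwise. This prior has the required values of $p_i$ and $V_i$.

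Let $T_i$ count the pulls of arm $i$, and let $\mathbb E_k$ denote expectation in instance $k$. Then
$$R_n\ge\sum_{i\ge2}\Delta_i\Big(\tfrac12\mathbb E_1T_i+p_i\,\mathbb E_i[n-T_i]\Big).$$
If $\mathbb E_1T_i\ge np_i/2$, the bracket is at least $np_i/4$. Otherwise, the KL divergence between the histories in instances $1$ and $i$ is
$$\frac{2\Delta_i^2}{\sigma_i^2}\,\mathbb E_1T_i\le\frac14.$$
Pinsker's inequality then gives $\mathbb E_iT_i\le n/4+n/\sqrt8\le3n/4$, and the bracket is again at least $np_i/4$. Summing over $i$ proves the claim.

**(b)** Let $\lambda=(16\gamma)^{-2}$. Use the same construction with $p_i=\lambda/(K-1)$ and $V_i=np_i\ge1$ for $i\ge2$, so that $\sigma_i=1$. By (a), the Bayes regret is at least $\sqrt{(K-1)n}/(128\gamma)$. Instances $k\ge2$ contribute at most $\lambda\gamma\sqrt{(K-1)n}$, which is half of this. The rest comes from instance $1$, whose optimal arm is noiseless. ∎

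## B Proofs for Sections 5 and 6

### B.1 A Common Regret Bound

Let $J$ be the first index with $\|f_\theta-f_J\|_\infty\le\varepsilon$. We call it the *label* of $\theta$, and denote the label of $\theta_t$ by $J_t$. Write $P^j_{t,a}$ for conditioning on $\{J=j\}$, and define
$$q_t(j)=\mathbb P(J=j\mid H_t),\qquad h_t(j)=h(P^j_{t,A_t},Q_{t,A_t}),\qquad s_t^2(j)=\int(y-f_j(z_t))^2\,dP^j_{t,A_t}.$$

The next lemma lets us charge the regret to the noise of any reference labels.

**Lemma 7.** *Let $\bar J_1,\dots,\bar J_n$ be random labels with $q_t(\bar J_t)>0$ almost surely. Put $S=\mathbb E\sum_ts_t^2(\bar J_t)$ and $U=\mathbb E\sum_th_t(\bar J_t)$. If all $\sigma_{t,a}\le B\in[1,\infty]$, then*
$$R_n\le C\big(\sqrt{\Gamma S}+\min\{B\sqrt{\Gamma U},\,U\}+\Gamma\big).$$
*For $B=\infty$, the minimum is read as $U$.*

*Proof.* We may assume $S<\infty$.

**Step 1: confidence sets.** Let $\beta=\log(Nn^2)$ and
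$$\mathcal C_t=\Big\{j:\ q_t(j)>0,\ \sum_{s<t}h_s(j)\le\beta\Big\}.$$
These sets are determined by $H_t$ and are almost surely nested. By Lemma 9(b) with $\alpha=1/2$, the process
$$M_t=\sum_j\sqrt{q_t(j)}\,\exp\Big(\frac12\sum_{s<t}h_s(j)\Big)$$
is a supermartingale, and $M_1\le\sqrt N$. Since $q_t(j)\le\sqrt{q_t(j)}$,
$$\mathbb P(J_t\notin\mathcal C_t)=\mathbb P(J\notin\mathcal C_t)\le e^{-\beta/2}\,\mathbb EM_t\le1/n.\tag{7}$$
Let $w_t=\max_{j,j'\in\mathcal C_t}|f_j(z_t)-f_{j'}(z_t)|$, where an empty maximum is zero. Then (2) and (7) give
$$R_n\le4+\mathbb E\sum_tw_t.$$

**Step 2: rounds with a small error.** Call round $t$ *calm* if $h_t(\bar J_t)\le1/64$. In a calm round, put $v_t=s_t^2(\bar J_t)+h_t(\bar J_t)$. We claim that for all $j,j'\in\mathcal C_t$,
$$|f_j(z_t)-f_{j'}(z_t)|\le C\big(\sqrt{v_tu}+u+1/n\big),\qquad\text{where }u=h_t(j)+h_t(j').\tag{8}$$
This is immediate if $u>1/64$. Otherwise, take $P=P^j_{t,A_t}$, $P'=P^{j'}_{t,A_t}$, and $\tilde P=P^{\bar J_t}_{t,A_t}$. Then
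$$h(P,P')\le2u,\qquad h(P,\tilde P)\le2u+2h_t(\bar J_t)\le1/16.$$
By (3), Lemma 8 applies with $\delta=1/n$ and gives (8).

Lemma 10 is deterministic, so it applies even though $v_t$ depends on $\bar J_t$. Together with Jensen's inequality, it yields
$$\mathbb E\sum_{t\text{ calm}}w_t\le C\big(\sqrt{\Gamma(S+U)}+\Gamma\big).$$

**Step 3: the remaining rounds.** Their expected number is at most $64U$. Since $w_t\le1$, they contribute at most $64U$.

If $B<\infty$, Lemma 8 with $\tilde P=P=P^j_{t,A_t}$ also gives (8) in these rounds, with $v_t=B^2+1$. By Lemma 10, they then contribute at most $C(B\sqrt{\Gamma U}+\Gamma)$.

Finally, $\sqrt{\Gamma U}\le\min\{B\sqrt{\Gamma U},U\}+\Gamma$. Adding the contributions proves the lemma. ∎

### B.2 Proof of Theorem 3

**(a)** Apply Lemma 7 with the true label, $\bar J_t=J$, and $B=\infty$. Lemma 9(a) gives $U\le\log N\le\Gamma$. Since $A_t$ and $\theta$ are independent given $H_t$, (3) gives $S\le V^{\rm pull}+1$.

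**(b)** The pairs $(H_t,A_t)$ and $(H_t,A_t^*)$ have the same distribution. So $V^{\rm pull}=V^*$, and (a) applies.

**(c)** By (a), it suffices to prove $V^{\rm pull}\le2V^*+C\Gamma'$.

Refine the label so that it specifies both an $f_j$ and a member $g_j$ of the variance class within $1/n$ of $g_\theta$. There are at most $NN'$ labels. Define $h_t$ and $\mathcal C_t$ for these labels with $\beta=\log(NN'n^2)$, so that (7) still holds.

Let $\nu_t(j)$ be the standard deviation of $P^j_{t,A_t}$. For $j\in\mathcal C_t$, the law of total variance gives $|\nu_t^2(j)-g_j(z_t)|\le2/n$. The rewards are in $[0,1]$, so the second inequality in (10), applied to the centered reward, gives
$$|\nu_t(j)-\nu_t(j')|\le\sqrt{2(h_t(j)+h_t(j'))}.$$
Hence the functions $g_j$ satisfy (8) with $v_t=\max_{j\in\mathcal C_t}\nu_t^2(j)\le1$.

Let $w'_t=\max_{j,j'\in\mathcal C_t}|g_j(z_t)-g_{j'}(z_t)|$ and $X=\mathbb E\sum_tw'_t$. We have
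$$v_t\le g_{\theta_t}(z_t)+w_t'+3/n+\mathbf 1\{J_t\notin\mathcal C_t\}.$$
Posterior matching gives $\mathbb E\sum_tg_{\theta_t}(z_t)=V^*$. So Lemma 10 and (7) imply
$$X\le C\big(\sqrt{\Gamma'(V^*+X+4)}+\Gamma'\big),$$
and thus $X\le V^*+C\Gamma'$. Using (7) once more, $V^{\rm pull}\le V^*+X+4$. ∎

### B.3 Proof of Theorem 4

Apply Lemma 7 with the sampled label, $\bar J_t=J_t$.

**Bound on $S$.** The mean reward functions of two instances with the same label differ by at most $2\varepsilon$. So $A_t$ is within $4\varepsilon$ of optimal in every instance with label $J_t$. Put $\phi_t(j)=\mathbb E[\sigma^2_{t,*}\mid H_t,J=j]$. By (3), $s_t^2(J_t)\le\phi_t(J_t)+\varepsilon^2$. Posterior matching gives $\mathbb E\phi_t(J_t)=\mathbb E\sigma^2_{t,*}$. Hence $S\le V_\varepsilon^*+1$.

**Bound on $U$.** Condition on $H_t$, and define
$$\pi_a=\mathbb P(A_t^*=a\mid H_t),\qquad I_a=\mathbb E\big[h(P^J_{t,a},Q_{t,a})\mid H_t\big],$$
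$$\omega_a=\mathbb E\big[\mathbf 1\{A_t^*=a\}\,h(P^J_{t,a},Q_{t,a})\mid H_t\big].$$
The pair $(J_t,A_t)$ has the same conditional distribution as $(J,A_t^*)$, while $J$ and $A_t$ are conditionally independent. Therefore,
$$\mathbb E[h_t(J_t)\mid H_t]=\sum_a\omega_a,\qquad\mathbb E[h_t(J)\mid H_t]=\sum_a\pi_aI_a.$$
Since $\omega_a\le2\pi_a$ and $\omega_a\le I_a$,
$$\sum_a\omega_a\le\sum_a\sqrt{2\pi_aI_a}\le\sqrt{2K\,\mathbb E[h_t(J)\mid H_t]}.$$
Sum over $t$, and use the Cauchy-Schwarz inequality and Lemma 9(a). This gives $U\le\sqrt{2Kn\log N}$. Substituting both bounds into Lemma 7 completes the proof. ∎

### B.4 Proof of Theorem 5

We build one prior for each of the two terms. The prior with the larger term proves the theorem.

**Common construction.** There are $M$ *risky* items with unit vectors $u_1,\dots,u_M\in\mathbb R^{d-1}$, where $|\langle u_i,u_k\rangle|\le1/2$ for $i\ne k$. There is also a noiseless *safe* item. Fix $\Delta\in(0,1/2]$.

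Risky item $i$ has feature vector $(1/2,u_i)$, and the safe item has $(1/2+3\Delta/4,0)$. The prior is uniform over instances $k\in[M]$, and instance $k$ has parameter $(1,\Delta u_k)$. The means in instance $k$ are
$$\text{item }k:\ \tfrac12+\Delta,\qquad\text{safe item}:\ \tfrac12+\tfrac34\Delta,\qquad\text{item }i\ne k:\ \tfrac12+\Delta\langle u_i,u_k\rangle\le\tfrac12+\tfrac12\Delta.$$

Split the risky items into $G$ groups of at most $K-1$ items. Each group is offered in $T$ predetermined rounds, where $GT\le n$. All other arms, including all arms in any leftover rounds, are copies of the safe item.

The optimal arm is item $k$ when it is offered, and the safe item otherwise. A round costs at least $\Delta/4$ if a risky item $i\ne k$ is pulled, or if item $k$ is offered and not pulled.

**The second term.** Let $G=\lfloor\sqrt{n/(K-1)}\rfloor$ and $M=T=(K-1)G$. Then $GT\le n$ and $\sqrt{Kn/8}\le M\le n$. Also $M\ge d/2\ge8$.

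We choose the vectors so that, in addition,
$$\frac1M\sum_{k\ne i}\langle u_i,u_k\rangle^2\le\frac8{d-1}\quad\text{for every }i.\tag{9}$$
To see that they exist, draw them independently and uniformly from $\{\pm(d-1)^{-1/2}\}^{d-1}$. By Hoeffding's inequality, some inner product exceeds $1/2$ in absolute value with probability at most $M^2e^{-(d-1)/8}<1/2$. Given $u_i$, the variables $\sqrt{d-1}\,\langle u_i,u_k\rangle$ for $k\ne i$ are independent and $1$-sub-Gaussian. Each such variable $Z$ satisfies $\mathbb Ee^{Z^2/4}\le\sqrt2$. So (9) fails with probability at most $M2^{M/2}e^{-2M}<1/2$.

In instance $k$, item $k$ is noiseless and the other risky items have noise $\mathcal N(0,B^2)$. Thus $V_0^*=0$. Set
$$\Delta=\tfrac18\min\big\{1,\,B\sqrt{(d-1)/M}\big\},\qquad m=\lfloor M/4\rfloor\ge M/8.$$
Let $F_k$ be the event that item $k$ is not among the first $m$ risky pulls. On $F_k$, either $m$ risky pulls go to wrong items, or item $k$ is never pulled. In both cases the regret in instance $k$ is at least $m\Delta/4$.

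We compare three distributions of the history, stopped at the $m$-th risky pull or at round $n$, whichever comes first.

- $\mathbb P_k$ is the distribution in instance $k$.
- $\mathbb P_0$ is the distribution when every risky item pays $\mathcal N(1/2,B^2)$.
- $\mathbb P_k'$ is as $\mathbb P_k$, except that item $k$ pays $\mathcal N(1/2,B^2)$.

The processes under $\mathbb P_k$ and $\mathbb P'_k$ agree until the first reward of item $k$. Hence $\mathbb P_k(F_k)=\mathbb P'_k(F_k)$.

On any history, at most $m$ of the events $F_k$ fail. So $\frac1M\sum_k\mathbb P_0(F_k)\ge3/4$.

A pull of item $i\ne k$ contributes at most $3\Delta^2\langle u_i,u_k\rangle^2/B^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_k')$, and other pulls contribute nothing. By the chain rule and (9),
$$\frac1M\sum_k\mathrm{KL}(\mathbb P_0\|\mathbb P_k')\le\frac{24\,m\Delta^2}{B^2(d-1)}\le\frac18.$$
Pinsker's and Jensen's inequalities give $\frac1M\sum_k\mathbb P_k(F_k)\ge3/4-1/4=1/2$. Therefore,
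$$R_n\ge\frac{m\Delta}8\ge c\min\{M,\,B\sqrt{dM}\}\ge c\min\big\{\sqrt{Kn},\,B\sqrt d\,(Kn)^{1/4}\big\}.$$

For rewards in $[0,1]$, take $B=1$ and replace each noisy reward by a Bernoulli reward with the same mean. The argument is unchanged, because $\mathrm{KL}(\mathrm{Ber}(\frac12)\|\mathrm{Ber}(\frac12+x))\le3x^2$ for $|x|\le1/4$.

**The first term.** This part is a standard construction with one good item, similar to that of Jia et al. (2024). Assume $V>0$. Let $M=G=d-1$, let $(u_i)$ be the standard basis, and put one item in each group. Let $T=\lfloor n/M\rfloor$. Since $d^2\le n$, we have $T\ge n/d\ge\max\{d,V\}$.

Give every risky item Gaussian noise with variance $\sigma^2=V/T\le1$. Then $V_0^*=V$. Set $\Delta=\sqrt{MV}/(2T)\le1/2$.

Stop the history at the $T$-th risky pull or at round $n$. Let $F_k$ be the event that item $k$ has been pulled at most $T/2$ times by then. On $F_k$, either at least $T/2$ risky pulls go to wrong items, or item $k$ is passed over at least $T/2$ times. So the regret in instance $k$ is at least $T\Delta/8$.

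Let $\mathbb P_0$ give every risky item mean $1/2$. At most one event $F_k$ fails on any history, so $\frac1M\sum_k\mathbb P_0(F_k)\ge3/4$. Moreover,
$$\frac1M\sum_k\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le\frac{T\Delta^2}{2M\sigma^2}=\frac18.$$
As before, $\frac1M\sum_k\mathbb P_k(F_k)\ge1/2$. Hence $R_n\ge T\Delta/16=\sqrt{(d-1)V}/32$. ∎

## C Technical Lemmas

For a bounded function $\psi$, write $\|\psi\|_P=(\mathbb E_P\psi^2)^{1/2}$. The Cauchy-Schwarz and triangle inequalities in $L^2$ give, respectively,
$$|\mathbb E_P\psi-\mathbb E_Q\psi|\le\sqrt{h(P,Q)}\,\big(\|\psi\|_P+\|\psi\|_Q\big),\qquad\|\psi\|_Q\le\|\psi\|_P+\|\psi\|_\infty\sqrt{h(P,Q)}.\tag{10}$$

**Lemma 8.** *Let $P$ and $P'$ be $\delta$-centered at $\mu$ and $\mu'$. Let $\tilde P$ satisfy $\mathbb E_{\tilde P}(Y-\tilde\mu)^2\le s^2<\infty$ for some $\tilde\mu\in[0,1]$. Put $h=h(P,P')$ and $\tilde h=h(P,\tilde P)$. If $\tilde h\le1/16$, then*
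$$|\mu-\mu'|\le3\delta+14\sqrt h\,\big(s+\sqrt{\tilde h}+\sqrt h\big).$$

*Proof.* Assume $\mu\ge\mu'$. The other case follows by the reflection $y\mapsto1-y$. Let $L=4s+2$ and $F=\{y:|y-\tilde\mu|>L-1\}$. Chebyshev's inequality gives $\tilde P(F)\le1/16$. Applying (10) to $\mathbf 1_F$ gives $P(F)\le1/4$.

The difference $\mathrm{clip}_L(y-\mu')-\mathrm{clip}_L(y-\mu)$ is nonnegative, and it equals $\mu-\mu'$ outside $F$. Let
$$\psi(y)=\mathrm{clip}_L(y-\mu')-\mathrm{clip}_L(\tilde\mu-\mu').$$
Since both distributions are $\delta$-centered,
$$\mathbb E_P\psi-\mathbb E_{P'}\psi\ge\tfrac34(\mu-\mu')-2\delta.$$

On the other hand, $\|\psi\|_{\tilde P}\le s$ and $\|\psi\|_\infty\le4s+3$. By (10) and $2\sqrt{\tilde h}+\sqrt h\le2$,
$$\mathbb E_P\psi-\mathbb E_{P'}\psi\le\sqrt h\,\Big(2s+(4s+3)\big(2\sqrt{\tilde h}+\sqrt h\big)\Big)\le\sqrt h\,\big(10s+6\sqrt{\tilde h}+3\sqrt h\big).$$
Combining the two bounds proves the claim. ∎

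**Lemma 9.** *(a) If $J$ is a function of $\theta$ with at most $N$ values, then*
$$\mathbb E\sum_{t=1}^nh(P^J_{t,A_t},Q_{t,A_t})\le\log N.$$

*(b) Let $E$ be a set of instances, $q_t=\mathbb P(E\mid H_t)$, and $\alpha\in[1/2,1)$. Then*
$$\mathbb E[q_{t+1}^\alpha\mid H_t,A_t]\le q_t^\alpha\big(1-(1-\alpha)\,h(P^E_{t,A_t},Q_{t,A_t})\big).$$

*Proof.* In both parts we use that $A_t$ and $\theta$ are independent given $H_t$.

(a) Since $h\le\mathrm{KL}$, the $t$-th term is at most the mutual information $I(J;Y_t\mid H_t,A_t)$. By the chain rule, these terms sum to at most the entropy of $J$.

(b) If $q_t=0$, then $q_{t+1}=0$ almost surely. Otherwise, the posterior probability of $E$ after observing $Y_t$ is $q_tr$, where $r=(dP^E_{t,A_t}/dQ_{t,A_t})(Y_t)$. Given $(H_t,A_t)$, we have $\mathbb Er=1$ and $\mathbb E\sqrt r=1-h/2$, where $h$ is the distance in the statement. The weighted AM-GM inequality gives
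$$r^\alpha\le(2\alpha-1)r+(2-2\alpha)\sqrt r,$$
so $\mathbb Er^\alpha\le1-(1-\alpha)h$. Observing $x_{t+1}$ is a further martingale step for the posterior. By concavity, it cannot increase the expected $\alpha$-th power. ∎

**Lemma 10.** *Let the functions $f_j$ belong to a $[0,1]$-valued class with eluder dimension at most $D\ge1$. Fix points $z_t$, numbers $h_t(j)\ge0$, and $\beta\ge1$. Let $\mathcal C_1\supseteq\dots\supseteq\mathcal C_n$ be finite sets such that $\sum_{s<t}h_s(j)\le\beta$ for all $j\in\mathcal C_t$. Put*
$$w_t=\max_{j,j'\in\mathcal C_t}|f_j(z_t)-f_{j'}(z_t)|,\qquad\Gamma=D\beta\log n.$$
*Suppose that (8) holds with some $v_t\in[0,\infty)$ for every $t$ in a set $\mathcal T\subseteq[n]$. Then*
$$\sum_{t\in\mathcal T}w_t\le C\Big(\sqrt{\Gamma\sum_{t\in\mathcal T}v_t}+\Gamma\Big).$$

*Proof.* Let $b_t=v_t+w_t$. Take $t\in\mathcal T$ and $j,j'\in\mathcal C_t$. The left side of (8) is at most $w_t$, and at most three times the largest term on the right. Therefore,
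$$(f_j(z_t)-f_{j'}(z_t))^2\le C\Big(b_t\big(h_t(j)+h_t(j')\big)+n^{-2}\Big).\tag{11}$$

Fix $\eta=2^k/n\le1$, where $k\ge0$ is an integer, and let $\mathcal T_\eta=\{t\in\mathcal T:\eta<w_t\le2\eta\}$. For $b\ge\eta$, we count the rounds $t\in\mathcal T_\eta$ with $b_t\le b$.

For each such $t$, choose a pair $j,j'\in\mathcal C_t$ that attains $w_t$. The sets are nested, so (11) applies to this pair in all earlier counted rounds. Its squared differences over those rounds sum to at most $C(2b\beta+1/n)\le Cb\beta$.

Process the counted rounds in order. Put each one into the first bin on which its pair has squared differences summing to at most $\eta^2$. At most $Cb\beta/\eta^2+1$ bins are used. By the definition of the eluder dimension, each bin receives at most $D$ rounds. Since $b\beta\ge\eta^2$,
$$|\{t\in\mathcal T_\eta:b_t\le b\}|\le CD\beta\,b/\eta^2.$$

Every $t\in\mathcal T_\eta$ has $b_t>\eta$. So the $r$-th smallest $b_t$ in $\mathcal T_\eta$ is at least $r\eta^2/(CD\beta)$. Summing over $r$ gives
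$$\Big(\sum_{t\in\mathcal T_\eta}w_t\Big)^2\le4\eta^2|\mathcal T_\eta|^2\le CD\beta\sum_{t\in\mathcal T_\eta}b_t.$$

There are $O(\log n)$ values of $\eta$, and the rounds with $w_t\le1/n$ contribute at most $1$ in total. By the Cauchy-Schwarz inequality,
$$\sum_{t\in\mathcal T}w_t\le1+C\sqrt{\Gamma\sum_{t\in\mathcal T}(v_t+w_t)}.$$
Solving this inequality for $\sum_{t\in\mathcal T}w_t$ completes the proof. ∎
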